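# The Deterrence Ratio Governs Approximability of Acyclic Logit Network Interdiction with Non-Negative Linear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg network interdiction against a logit adversary, a defender covers critical nodes of a graph, and the adversary then draws a path from a logit distribution with noise scale $\mu$. Mai, Bose, Sinha and Nguyen approximate the defender's optimum within a factor $(1+\beta_1)(1+\beta_2)$, where $\beta_1,\beta_2$ measure the weight of paths that cross several critical nodes. We study how far this factor can be improved on acyclic networks with linear, polynomially bounded utilities and non-negative defender rewards. First, let $\Lambda$ be the largest factor by which the defender can shrink the adversary's partition function. One linear program achieves the ratio $2e\Lambda$, and for each fixed $\Lambda>1$ every ratio below $\max\{2,\Lambda\}$ is NP-hard. Second, suppose that covering a node changes its utility by at most $W\mu$, with $W\le 1$. Then, unless P = NP, the best polynomial-time ratio is

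$$1+\Theta\Big(\min\{1,\beta_1W\}+\min\Big\{\beta_2,\ \frac{\beta_1W^2}{\ln(2+\beta_1W^2)}\Big\}\Big),$$

with absolute constants.

## 1 Introduction

Shortest-path interdiction asks how a defender should spend limited resources against an adversary who travels through a network [Fulkerson and Harding 1977; Israeli and Wood 2002]. Mai et al. [2023] introduced a boundedly rational version, in which the adversary's path follows a logit distribution. The defender's problem is then non-convex. They solve a restricted problem that keeps only the paths with one critical node, and they bound the loss through two parameters $\beta_1$ and $\beta_2$. For non-negative rewards, their analysis gives the approximation ratio $(1+\beta_1)(1+\beta_2)$.

Their hardness theorem concerns exact optimization, with non-linear utilities, against a perfectly rational adversary. It therefore does not say whether any of this loss is necessary. We prove lower bounds for a boundedly rational adversary, and we give an algorithm that matches them up to absolute constants. Throughout, the network is acyclic, utilities are linear and polynomially bounded, and rewards are non-negative.

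First, we identify a parameter that controls approximability even when $\beta_1$ is infinite. The *deterrence ratio* $\Lambda$ is the largest value of the adversary's partition function divided by its smallest value, over all defender strategies. A linear program achieves the ratio $2e\Lambda$. Every ratio below $\Lambda$ is NP-hard, even with one kind of resource and a budget that never binds.

Second, we determine the joint dependence on $\beta_1$, $\beta_2$ and the noise. Let the *sensitivity* $W$ be the largest change that coverage can cause in a node's utility, in units of the noise scale $\mu$. We treat the range $W\le1$. The experiments of Mai et al. have $W\le 1/2$ and non-negative rewards. In this range their factor $1+\beta_1$ can be replaced by the constant $2e^2$. In terms of $\beta_1$ and $W$ alone, the best ratio passes through three regimes, unless P = NP:

| Range of $\beta_1$ | Best polynomial-time ratio |
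|---|---|
| $\beta_1\le 1/W$ | $1+\Theta(\beta_1W)$ |
| $1/W\le\beta_1\le 1/W^2$ | $1+\Theta(1)$ |
| $\beta_1\ge 1/W^2$ | $1+\Theta\big(\beta_1W^2/\ln(2+\beta_1W^2)\big)$ |

The lower bounds in this table use many kinds of resources, as the model permits.

**Notation:** We write $[n]=\{1,\dots,n\}$. The mean of the entries of a vector $y$ is $\bar y$, and $\nu(y)$ is their mean under a distribution $\nu$.

## 2 Related Work

**Interdiction with logit adversaries.** The closest work is Mai et al. [2023]. Its conference version [Mai et al. 2024] adds a method based on path sampling and mixed-integer programming. The adversary follows the recursive logit model of Fosgerau et al. [2013]. We reuse the dynamic program of Mai et al., as well as their combination of binary search [Dinkelbach 1967] with an exponential change of variables. Yang et al. [2012] applied that combination to static security games. We know of no published inapproximability bound for this interdiction model.

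**Hardness for related games.** Milec et al. [2021] prove NP-hardness of optimal play against quantal opponents in extensive-form games. Stackelberg path pricing against a rational follower has a logarithmic approximation [Roch et al. 2005] and is hard to approximate within $2-\epsilon$ [Briest and Khanna 2009; Chalermsook et al. 2009]. He et al. [2026] prove polynomial inapproximability for logit assortment optimization over arbitrary bundles. These results do not control the parameters studied here.

**Techniques.** Our linear program resembles the interference-constrained programs used for spectrum allocation [Hoefer et al. 2011]. Markov structure also yields constant-factor algorithms in constrained assortment optimization [Désir et al. 2020]. Our reductions start from Label Cover combined with the partition systems of Feige [1998], and Lemma 4 is a routine variant of that construction.

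## 3 Problem Formulation

We follow Mai et al. [2023]. An acyclic network has an origin $s_o$, a destination $s_d$ and a set $\mathcal L$ of critical nodes. Every node lies on some $s_o$–$s_d$ path. The critical nodes are partitioned into kinds $\mathcal L_1,\dots,\mathcal L_K$. The defender picks coverage probabilities from the non-empty set

$$\mathcal X=\Big\{x\in[L^x,U^x]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\ \text{ for all }k\in[K]\Big\}.$$

The adversary's utility is $w^f_sx_s+t^f_s$ at a critical node, with $w^f_s<0$, and $t^f_s$ at any other node. The *weight* of a path $\tau$ is $\exp(U(\tau;x)/\mu)$, where $U(\tau;x)$ is its total utility and $\mu>0$. The adversary chooses an $s_o$–$s_d$ path with probability proportional to its weight. The sum of these weights is the *partition function*.

The defender earns $w^l_sx_s+t^l_s$, with $w^l_s>0$, whenever $s\in\mathcal L$ is crossed. Her problem is

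$$\mathrm{OPT}=\max_{x\in\mathcal X}\mathcal F(x),\qquad \mathcal F(x)=\sum_{s\in\mathcal L}(w^l_sx_s+t^l_s)\Pr\nolimits_x(s\in\tau).$$

An algorithm has *ratio* $\rho$ if it returns $x\in\mathcal X$ with $\mathcal F(x)\ge\mathrm{OPT}/\rho$.

**Standing assumptions.** Besides acyclicity and linearity, we assume that rewards are non-negative on $[L^x,U^x]$. The data are rational, and $|w^f_s|/\mu$ and $|t^f_s|/\mu$ are bounded by a polynomial in the input size. The last condition is used only for running times.

**Parameters.** Let $\Delta(s)$ be the set of paths whose only critical node is $s$. Let $\Delta^+(s)$ be the set of all other paths through $s$. Writing $\mathrm{wt}_x$ for total weight, define

$$\beta_1=\max_{x\in\mathcal X}\max_{s\in\mathcal L}\frac{\mathrm{wt}_x(\Delta^+(s))}{\mathrm{wt}_x(\Delta(s))},\qquad \beta_2=\max_{x\in\mathcal X}\frac{\mathrm{wt}_x(\bigcup_s\Delta^+(s))}{\mathrm{wt}_x(\bigcup_s\Delta(s))}.$$

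Either may be infinite. With $\Omega$ the set of all $s_o$–$s_d$ paths, the sensitivity and the deterrence ratio are

$$W=\max_{s\in\mathcal L}\frac{|w^f_s|(U^x-L^x)}{\mu},\qquad \Lambda=\frac{\max_{x\in\mathcal X}\mathrm{wt}_x(\Omega)}{\min_{x\in\mathcal X}\mathrm{wt}_x(\Omega)}.$$

Thus $\mu\ln\Lambda$ is the range of the convex log-sum objective that Mai et al. use for their zero-sum game.

## 4 Linear Programming-based Algorithm

### 4.1 Markov Representation

Put $u_s=|w^f_s|(x_s-L^x)/\mu\in[0,W]$. In these variables the feasible set is a polytope $\mathcal U$, and $0\le z\le u\in\mathcal U$ implies $z\in\mathcal U$. The reward at $s$ is an increasing affine function $r_s(u_s)$ with $r_s(0)\ge0$.

Let $\mathbb P$ be the law of the path $\tau$ at $u=0$, and let $\pi_s=\mathbb P(s\in\tau)$. We write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $s\in\tau$. Let $\ell$ be the number of critical nodes on $\tau$, and let $u(\tau)$ be the sum of $u_s$ over them. Then

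$$\mathcal F(u)=\frac{N(u)}{Z(u)},\qquad N(u)=\sum_{s\in\mathcal L}\pi_s\,r_s(u_s)\,\mathbb E_s\big[e^{-u(\tau)}\big],\qquad Z(u)=\mathbb E\big[e^{-u(\tau)}\big]\in[1/\Lambda,1].$$

Let $\tau_{\le s}$ and $\tau_{\ge s}$ be the parts of $\tau$ up to $s$ and from $s$ on, both including $s$. Path weights are products, and in an acyclic network any prefix can be joined to any suffix. This gives the following Markov property.

> **(M)** Given that $\tau$ contains a fixed subpath from $s$ to $t$ (possibly $s=t$), the parts $\tau_{\le s}$ and $\tau_{\ge t}$ are independent. They have the same laws as under $\mathbb P_s$ and $\mathbb P_t$, respectively.

### 4.2 Two Tractable Programs

The first program treats the adversary as unresponsive, but limits the expected deterrence on a path through each critical node:

$$\max_{u\in\mathcal U}\ \sum_{s\in\mathcal L}\pi_s r_s(u_s)\quad\text{subject to}\quad\sum_{t\in\mathcal L}\mathbb P_s(t\in\tau)\,u_t\le1\ \text{ for all } s\in\mathcal L.\tag{LP}$$

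The second is a reweighted form of the restricted problem of Mai et al. With $h_s=\mathbb P(\Delta(s))$, it is

$$\max_{u\in\mathcal U}\ \frac{\widehat N(u)}{\widehat Z(u)},\qquad\widehat N(u)=\sum_{s}\pi_sr_s(u_s)e^{-u_s},\qquad\widehat Z(u)=1-\sum_sh_s(1-e^{-u_s}).\tag{RW}$$

> **Algorithm 1.**
> 1. Compute $\pi_s$, $h_s$ and $\mathbb P_s(t\in\tau)$ for all $s,t\in\mathcal L$.
> 2. Solve (LP) and (RW).
> 3. Return the solution with the larger value of $\mathcal F$.

**Remark 1.** Steps 1 and 3 need only sums of path weights between pairs of nodes, which dynamic programming provides. For $h_s$, the other critical nodes are first deleted. In the variables $e^{-u_s}$, the function $\widehat N$ is concave, $\widehat Z$ is positive and affine, and the feasible set is convex. Binary search therefore reduces (RW) to convex programs. A numerical loss of $1+\epsilon$ costs time polynomial in the input size and $\log(1/\epsilon)$, and we suppress this factor below.

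## 5 Guaranteed Approximate Solutions and Their Limits

### 5.1 Main Results

Both theorems are under the standing assumptions. The lower bounds hold for every fixed $\mu>0$.

**Theorem 1.**

*(i) Algorithm 1 has ratio $2e\Lambda$. Moreover, $\Lambda\le e^W(1+\beta_2)$.*

*(ii) Fix $b>0$ and $W>0$. Consider the instances with sensitivity at most $W$, with $\Lambda\le1+b$ and with $\beta_2\le b$. Achieving any fixed ratio below $1+b$ on them is NP-hard, even if $K=1$ and $M_1=|\mathcal L|$.*

*(iii) On the same instances, with $K$ and the budgets unrestricted, achieving any fixed ratio below $2$ is NP-hard.*

For example, suppose that at minimum coverage the adversary avoids all critical nodes with probability $p_0>0$. Then $\Lambda\le1/p_0$, so the ratio is $2e/p_0$ whatever the values of $\beta_1$, $\beta_2$ and $W$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Fix $\beta_1,\beta_2>0$ and $W\in(0,1]$, and put*

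$$\theta=\beta_1W^2,\qquad\Phi=\min\{1,\beta_1W\}+\min\Big\{\beta_2,\ \frac{\theta}{\ln(2+\theta)}\Big\}.$$

*On the instances whose three parameters are at most $\beta_1$, $\beta_2$ and $W$, with $K$ unrestricted:*

*(i) Algorithm 1 has ratio $1+C\Phi$;*

*(ii) achieving the ratio $1+c\Phi$ is NP-hard.*

### 5.2 Upper Bounds

One inequality serves both the algorithm and the reductions. For $u_1,\dots,u_l\in[0,w]$,

$$e^{-w}\big(1-e^{-(u_1+\dots+u_l)}\big)\ \le\ \sum_{k=1}^lu_ke^{-(u_k+\dots+u_l)}\ \le\ 1-e^{-(u_1+\dots+u_l)}.\tag{1}$$

Indeed, $e^{-w}(e^{u_k}-1)\le u_k\le e^{u_k}-1$, and the sum telescopes when the factor $u_k$ is replaced by $e^{u_k}-1$.

Our first lemma thins an arbitrary strategy into a feasible point of (LP).

**Lemma 1.** *For every $u\in\mathcal U$, the value of (LP) is at least $N(u)/2$.*

*Proof.* Put $z_s=\frac12u_s\,\mathbb E_s[e^{-u(\tau)}]$. Then $0\le z\le u$, so $z\in\mathcal U$. Since $r_s(0)\ge0$, we have $r_s(\lambda u_s)\ge\lambda r_s(u_s)$ for $\lambda\in[0,1]$. Hence $\sum_s\pi_sr_s(z_s)\ge N(u)/2$.

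It remains to show that $\mathbb E_s[z(\tau)]\le1$. We have $2z_t\le\mathbb E_t[u_te^{-u(\tau_{\ge t})}]$. By (M) and then (1),

$$\mathbb E_s\big[2z(\tau_{\ge s})\big]\le\mathbb E_s\Big[\sum_{t\in\tau_{\ge s}\cap\mathcal L}u_te^{-u(\tau_{\ge t})}\Big]\le1.$$

Reversing the direction gives $\mathbb E_s[2z(\tau_{\le s})]\le1$. Adding the two bounds completes the proof. ∎

Let $\alpha_s$ and $\omega_s$ be the probabilities under $\mathbb P_s$ that $s$ is the first and the last critical node of $\tau$, respectively. By (M) and the definition of $\beta_1$,

$$\alpha_s\omega_s=\mathbb P_s(\ell=1)\ge\frac1{1+\beta_1}.\tag{2}$$

**Lemma 2.** *If $W\le1$, an optimal solution of (RW) has ratio $e^{5\beta_1W}$.*

*Proof.* Exactly one critical node of $\tau_{\ge s}$ is last, so (M) gives $\mathbb E_s[\omega(\tau_{\ge s})]=1$. By (2), every $\omega_t$ is at least $1/(1+\beta_1)$. The expected number of critical nodes strictly after $s$ is therefore at most $\beta_1$. The same holds before $s$. Jensen's inequality now yields

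$$e^{-2\beta_1W}\widehat N\le N\le\widehat N.$$

Next, using $Z\ge e^{-1}\sum_sh_s$,

$$0\le\widehat Z-Z=\mathbb E\big[(1-e^{-u(\tau)})\mathbf 1_{\ell\ge2}\big]\le W\sum_s\mathbb P(\Delta^+(s))\le\beta_1W\sum_sh_s\le e\beta_1W\,Z.$$

Thus $e^{-2\beta_1W}\widehat N/\widehat Z\le\mathcal F\le(1+e\beta_1W)\widehat N/\widehat Z$ on $\mathcal U$. The claim follows because $2+e<5$. ∎

The next lemma is the source of both $W^2$ and the logarithm in Theorem 2. Its idea is that if long paths are likely, then (2) forces their segments of about $1/W$ critical nodes to carry weight as paths of their own. The proof is in Appendix A.1.

**Lemma 3.** *If $W\le1$ and $\theta=\beta_1W^2$, then $\Lambda\le16e^8(2+\theta)/\ln(2+\theta)$.*

The proofs of Lemmas 2 and 3 use $\beta_1$ and $W$ only as upper bounds on the true parameters.

*Completing the proof of Theorem 1(i).* Let $u$ solve (LP), and let $u^*$ maximize $\mathcal F$. The constraints and Jensen's inequality give $\mathbb E_s[e^{-u(\tau)}]\ge1/e$. By Lemma 1,

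$$\mathcal F(u)\ge N(u)\ge\frac1e\sum_s\pi_sr_s(u_s)\ge\frac{N(u^*)}{2e}\ge\frac{\mathrm{OPT}}{2e\Lambda}.$$

Finally, $Z\ge e^{-W}\,\mathbb P(\ell\le1)\ge e^{-W}/(1+\beta_2)$ on $\mathcal U$. ∎

*Completing the proof of Theorem 2(i).* If $\beta_1W\le1$, Lemma 2 gives the ratio $e^{5\beta_1W}\le1+e^5\Phi$. Otherwise $\Phi=1+\min\{\beta_2,\theta/\ln(2+\theta)\}$. Theorem 1(i) and Lemma 3 then give the ratio $2e\Lambda=O(\Phi)$. ∎

### 5.3 Lower Bounds

#### 5.3.1 Common Setup

Both reductions start from the following problem. Its hardness is proved in Appendix A.2.

**Lemma 4.** *For every $\epsilon\in(0,1/2]$ there is an integer $R$ with the following property. Given finite sets $I,J$ and distributions $\nu_{ia}$ on $J$, for $i\in I$ and $a\in[R]$, it is NP-hard to distinguish two cases.*

- *Yes: there are $S\subseteq J$ with $|S|\le\epsilon|J|$ and choices $a(i)$ such that every $\nu_{i,a(i)}$ is supported on $S$.*
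- *No: every $y\in[0,1]^J$ satisfies $\frac1{|I|}\sum_i\max_a\nu_{ia}(y)\le\bar y+\epsilon$.*

**Conventions.** We take $L^x=0$, $U^x=1$ and $W\le1$. An arc of weight $\lambda>0$ stands for an arc subdivided by a non-critical node of utility $\mu\ln\lambda$. Arcs of weight zero are omitted. Unless stated otherwise, arcs have weight 1, and nodes have utility and reward zero.

We thus allow zero slopes and real coefficients for the moment. To return to the model, set each zero slope $w^f_s$ to $-\sigma\mu$ and each zero slope $w^l_s$ to $\sigma$. Then round all coefficients finely, with the slopes $w^f_s$ rounded towards zero. Every path below has a bounded number of nodes, so its weight changes by a factor $1+O(\sigma)$, uniformly in $x$. Hence $\beta_1$, $\beta_2$ and $\Lambda$ change by such a factor, and $\mathcal F$ changes by such a factor plus an additive $O(\sigma)$. Our final parameter choices leave constant slack, so a small constant $\sigma$ suffices.

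**Switches and selectors.** Fix $\gamma>0$ and an integer $n\ge1$.

- For each $j\in J$ there is a *switch*. It is a chain of critical nodes $s_1\to\dots\to s_n$ with an entrance $o_j$. We write $y_j$ for the total weight of the paths from $o_j$ to $s_d$. In both reductions, $y_j$ decreases from 1, when the switch is uncovered, to a value $y_0$, when it is fully covered.
- For each $(i,a)$ there is a critical *selector* node with reward $x_{ia}/\zeta$, where $\zeta$ is chosen below. It has an arc of weight $\zeta/|I|$ from $s_o$, an arc of weight $\gamma$ to $s_d$, and an arc of weight $\nu_{ia}(j)$ to each $o_j$.
- One further critical node $d$ lies on a separate path from $s_o$ to $s_d$.

The selectors with the same $i$ form a kind with one resource. The remaining critical nodes form a kind with as many resources as nodes.

Before division by the partition function, the selectors contribute the reward

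$$B=\frac1{|I|}\sum_{i,a}x_{ia}\big(\gamma+\nu_{ia}(y)\big).$$

In the Yes case, cover the selectors $(i,a(i))$ and all switches outside $S$, and cover nothing else. This strategy has

$$B=1+\gamma,\qquad\bar y\le y_0+\epsilon.\tag{3}$$

In the No case, every strategy has

$$B\le\gamma+\bar y+\epsilon.\tag{4}$$

A reduction has *gap* $\rho$ if its Yes lower bound on OPT, divided by its No upper bound, tends to at least $\rho$ as $\epsilon\to0$. Every fixed ratio below $\rho$ is then NP-hard.

#### 5.3.2 Large Ratios

In the first reduction, an uncovered switch is costly because it inflates the partition function.

**Lemma 5.** *Let $g=e^{W/2}$, $n\ge2\lceil1/W\rceil$ and $\eta=2enWg^{-n}$. There is a reduction with gap $(1+\gamma)/(\eta+\gamma)$ whose instances have sensitivity $W$ and satisfy*

$$\max\{\Lambda,\,1+\beta_2\}\le(1+\epsilon)(1+1/\gamma).$$

*In addition, we can ensure either one of the following:*

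*(a) $\beta_1\le\max\{1/\gamma,\ 18g^n/W^2\}$;*

*(b) $K=1$ and $M_1=|\mathcal L|$.*

*Proof.* Give each switch node $s_k$ the utility $\mu W(\frac12-x_{s_k})$. It contributes the factor $g$ when uncovered and $1/g$ when covered. Add an arc from $s_k$ to $s_d$, and an arc of weight $1/T$ from the non-critical entrance $o_j$ to $s_k$, where

$$T=\sum_{k=1}^n(n-k+1)g^k.$$

A path through the switch uses an interval of the chain, so an uncovered switch has $y_j=1$. Join $s_o$ to each $o_j$ with weight $1/|J|$. Give the path through $d$ weight $\gamma$, and put $\zeta=\epsilon/(2R|J|)$.

**Step 1: the switch.** Consider the intervals that omit fewer than $\lceil1/W\rceil$ nodes at each end. There are at least $1/W^2$ of them, and each contributes at least $g^n/e$ to $T$. Also,

$$Ty_0=\sum_{k=1}^n(n-k+1)g^{-k}\le\frac n{g-1}\le\frac{2n}W.$$

Hence $y_0\le\eta$.

**Step 2: the gap.** The total weight arriving at selectors is at most $\epsilon/|J|$. The partition function therefore lies between $\bar y+\gamma$ and $(1+\epsilon)(\bar y+\gamma)$. By (3) and (4),

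$$\text{Yes: }\ \mathrm{OPT}\ge\frac{1+\gamma}{(1+\epsilon)(\eta+\epsilon+\gamma)},\qquad\qquad\text{No: }\ \mathrm{OPT}\le1+\frac\epsilon\gamma.$$

The partition function is at most $(1+\epsilon)(1+\gamma)$, while the path through $d$ has weight $\gamma$ and only one critical node. This gives the bounds on $\Lambda$ and $\beta_2$.

**Step 3: property (a).** At a selector, the ratio defining $\beta_1$ is $\nu_{ia}(y)/\gamma\le1/\gamma$. At $d$ it is zero. At $s_k$ it is at most

$$(1+\epsilon)\Big(\sum_{p=0}^{k-1}g^p\Big)\Big(\sum_{p=0}^{n-k}g^p\Big)\le\frac{2g^{n}}{(1-1/g)^2}\le\frac{18g^n}{W^2},$$

because $1-e^{-W/2}\ge W/3$ for $W\le1$.

**Step 4: a variant with property (b).** We let deterrence do the work of the budgets. For each $i$, replace the selectors by a chain of $RQ$ critical nodes that contains $Q$ copies of each selector $(i,a)$. Each copy keeps the outgoing arcs of its selector and has utility $-\mu Wx$. The chain is entered only at its first node, by an arc of weight $\zeta/|I|$ from $s_o$. Consecutive nodes are joined by arcs of weight $\zeta$. The $k$-th node has reward $u_k/\zeta^k$, where $u_k$ is $W$ times its coverage. All critical nodes now form one kind, with $M_1=|\mathcal L|$.

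Redefine $x_{ia}$ as the sum of $u_ke^{-(u_1+\dots+u_k)}$ over the copies of $(i,a)$. From any copy, the continuations that stay on the chain have weight at most $2\zeta(1+\gamma)$. By (1), read in reverse order, $\sum_ax_{ia}\le1$. So (4) still holds, and the total unnormalized reward lies between $B$ and $B+\epsilon(1+\gamma)$.

In the Yes case, put $u_k=Q^{-1/2}$ on the copies of $(i,a(i))$ and zero elsewhere on the chain. For a large constant $Q$ this is feasible, and (1) gives

$$x_{i,a(i)}\ge e^{-1/\sqrt Q}\big(1-e^{-\sqrt Q}\big)\ge1-\epsilon.$$

The total weight arriving at copies is at most $2\zeta\le\epsilon/|J|$. Step 2 therefore gives the same gap and the same bounds on $\Lambda$ and $\beta_2$. ∎

#### 5.3.3 Small Ratios

In the second reduction the partition function is almost constant. An uncovered switch is costly because it earns no reward.

**Lemma 6.** *Let $y_0=\frac1n\sum_{l=1}^ne^{-Wl}$. There is a reduction with gap*

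$$1+\frac{e^{-W}(1-y_0)}{1+\gamma}$$

*whose instances have sensitivity $W$ and satisfy $\beta_1\le\max\{1/\gamma,\ (1+2\epsilon)n-1\}$ and $\max\{\Lambda-1,\beta_2\}\le(3+\gamma)\epsilon$.*

*Proof.* Put $\lambda_k=\epsilon^{n-k+1}/|J|$ for $0\le k\le n$, and $\zeta=\lambda_0/R$. Give the path through $d$ weight 1. In each switch, take $o_j=s_1$ and write $u_k=Wx_{s_k}$. Node $s_k$ has utility $-\mu u_k$ and reward $u_k/(|J|\lambda_k)$. It has an arc of weight $\lambda_k$ from $s_o$ and an arc of weight $1/n$ to $s_d$. Then

$$y_j=\frac1n\sum_{l=1}^ne^{-(u_1+\dots+u_l)}\in[y_0,1].$$

The weight arriving at $s_k$ lies between $\lambda_k$ and $\lambda_0+\dots+\lambda_k\le(1+2\epsilon)\lambda_k$. So the paths through $s_k$ weigh at most $(1+2\epsilon)n$ times as much as the path in $\Delta(s_k)$. Selectors and $d$ behave as in Step 3 above, which proves the bound on $\beta_1$. The paths avoiding $d$ weigh at most $2\epsilon+\lambda_0(1+\gamma)\le(3+\gamma)\epsilon$ in total. This proves the bounds on $\Lambda$ and $\beta_2$.

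Up to a factor in $[1,1+2\epsilon]$, the unnormalized reward earned in switch $j$ is

$$\frac1{|J|}\cdot\frac1n\sum_{l=1}^n\sum_{k=1}^lu_ke^{-(u_k+\dots+u_l)}.$$

By (1), the switches together earn between $e^{-W}(1-\bar y)$ and $(1+2\epsilon)(1-\bar y)$. Adding $B$ and using (3) and (4), we obtain

$$\text{Yes: }\ \mathrm{OPT}\ge\frac{1+\gamma+e^{-W}(1-y_0-\epsilon)}{1+(3+\gamma)\epsilon},\qquad\qquad\text{No: }\ \mathrm{OPT}\le1+\gamma+3\epsilon.$$

Letting $\epsilon\to0$ gives the stated gap. ∎

#### 5.3.4 Completing the Proofs

*Completing the proof of Theorem 1(ii) and (iii).* We may lower $W$, so assume $W\le1$.

For (ii), given $\rho<1+b$, choose $\gamma$ with $\rho<1+1/\gamma<1+b$. Since $\eta\to0$ as $n\to\infty$, the gap in Lemma 5(b) exceeds $\rho$ for large $n$. For small $\epsilon$, both $\Lambda$ and $1+\beta_2$ are below $1+b$.

For (iii), apply Lemma 6 with $W$ and $\gamma$ small and $n$ large. Since $y_0\le1/(nW)$, the gap can be made arbitrarily close to 2. Then take $\epsilon$ small. ∎

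*Completing the proof of Theorem 2(ii).* Let $D=\min\{\beta_2,\theta/\ln(2+\theta)\}$.

*Case $D<1000$.* Since also $D\le\theta/\ln2\le2\beta_1W$, we have $\Phi\le1001\min\{1,\beta_1W\}$. Apply Lemma 6 with $n=\lceil\beta_1\rceil$ and $\gamma=2/\beta_1$. As $n-1<\beta_1$, the required bounds on $\beta_1$ and $\beta_2$ hold strictly for small $\epsilon$.

By concavity, $1-e^{-Wl}\ge\frac ln(1-e^{-Wn})$, so $1-y_0\ge\frac14\min\{1,nW\}$. Treating $\beta_1\le1$ and $\beta_1>1$ separately, we see that the gap is at least

$$1+\frac{\min\{1,nW\}}{4e}\cdot\frac{\beta_1}{\beta_1+2}\ \ge\ 1+\frac{\min\{1,\beta_1W\}}{12e}.$$

*Case $D\ge1000$.* Now $\beta_1\ge\theta\ge D$ and $\Phi\le2D$. Let $\gamma=2/D$, and let $n$ be the largest integer with $20g^n\le\theta$. Then $n\ge2\lceil1/W\rceil$, because $20e^2<\theta$. Apply Lemma 5(a). We have $1/\gamma=D/2$ and $18g^n/W^2\le0.9\beta_1$, so the required bounds again hold strictly for small $\epsilon$.

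Moreover, $nW\le2\ln\theta$ and $g^n\ge\theta/(20\sqrt e)$. Hence

$$\eta\le80e^{3/2}\,\frac{\ln\theta}\theta\le\frac{360}D,$$

and the gap is at least $D/362\ge1+D/1000$.

In both cases the gap exceeds $1+c\Phi$ with $c=10^{-5}$. ∎

## 6 Conclusion

On acyclic networks with linear utilities and non-negative rewards, the best polynomial-time ratio in terms of a fixed $\Lambda>1$ lies between $\max\{2,\Lambda\}$ and $2e\Lambda$, unless P = NP. For sensitivity at most 1, Theorem 2 gives the order of the unavoidable loss for all values of $\beta_1$, $\beta_2$ and $W$.

We have not determined the sharp constants. It also remains open whether the lower bound of Theorem 2 holds with one kind of resource. Rewards that can be negative need a different argument, since Lemma 1 relies on non-negativity.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).
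- P. Briest and S. Khanna. 2009. Improved hardness of approximation for Stackelberg shortest-path pricing. arXiv:0910.0110.
- P. Chalermsook, B. Laekhanukit and D. Nanongkai. 2009. Stackelberg pricing is hard to approximate within $2-\epsilon$. arXiv:0910.0443.
- A. Désir, V. Goyal, D. Segev and C. Ye. 2020. Constrained assortment optimization under the Markov chain-based choice model. *Management Science* 66(2).
- W. Dinkelbach. 1967. On nonlinear fractional programming. *Management Science* 13(7).
- U. Feige. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4).
- M. Fosgerau, E. Frejinger and A. Karlström. 2013. A link based network route choice model with unrestricted choice set. *Transportation Research Part B* 56.
- D. R. Fulkerson and G. C. Harding. 1977. Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming* 13.
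- T. He, Z. Wu and Y. Zhang. 2026. Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.
- M. Hoefer, T. Kesselheim and B. Vöcking. 2011. Approximation algorithms for secondary spectrum auctions. *SPAA*.
- E. Israeli and R. K. Wood. 2002. Shortest-path network interdiction. *Networks* 40(2).
- T. Mai, A. Bose, A. Sinha and T. H. Nguyen. 2023. Tackling Stackelberg network interdiction against a boundedly rational adversary. arXiv:2301.12232.
- T. Mai, A. Bose, A. Sinha, T. Nguyen and A. K. Singh. 2024. Tackling Stackelberg network interdiction against a boundedly rational adversary. *IJCAI*, 2913–2921.
- D. Milec, J. Černý, V. Lisý and B. An. 2021. Complexity and algorithms for exploiting quantal opponents in large two-player games. *AAAI*.
- R. Raz. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27(3).
- S. Roch, G. Savard and P. Marcotte. 2005. An approximation algorithm for Stackelberg network pricing. *Networks* 46(1).
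- R. Yang, F. Ordóñez and M. Tambe. 2012. Computing optimal strategy against quantal response in security games. *AAMAS*.

## A Detailed Proofs

### A.1 Proof of Lemma 3

Put

$$\vartheta=2+\theta,\qquad m=\lceil1/W\rceil,\qquad p=1+\big\lceil\tfrac14\ln(16\vartheta)\big\rceil.$$

Then $mW\le2$ and $(1+\beta_1)/m^2\le\vartheta$. Since $u(\tau)\le W\ell$, we have $1/\Lambda\ge\mathbb E[e^{-W\ell}]$.

**Case 1: $\mathbb P(\ell<pm)\ge1/2$.** Then $1/\Lambda\ge\frac12e^{-2p}$. Hence $\Lambda\le8e^4\sqrt\vartheta\le8e^4\vartheta/\ln\vartheta$.

**Case 2: $\mathbb P(\ell\ge pm)>1/2$.** List the critical nodes of $\tau$ in order as $s_1,\dots,s_\ell$. Suppose that $\tau$ contains a given subpath between critical nodes $s$ and $t$. By (M), the conditional probability that $s$ is first and $t$ is last equals $\alpha_s\omega_t$. Summing over the subpaths with between 2 and $2m$ critical nodes gives

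$$\mathbb P(2\le\ell\le2m)=\mathbb E\Big[\sum_{\substack{1\le i<j\le\ell\\ j-i<2m}}\alpha_{s_i}\omega_{s_j}\Big].\tag{5}$$

A path has at most one first and one last critical node, so $\mathbb E[\alpha(\tau)+\omega(\tau)]\le2$. By Markov's inequality, $\alpha(\tau)+\omega(\tau)\le8$ with probability at least $3/4$. So with probability at least $1/4$, this bound and $\ell\ge pm$ both hold.

Fix such a path, and split its first $pm$ critical nodes into $p$ consecutive blocks of size $m$. Let $A_k$ and $O_k$ be the sums of $\alpha$ and $\omega$ over block $k$. By Cauchy–Schwarz and (2),

$$A_kO_k\ge\frac{m^2}{1+\beta_1}\ge\frac1\vartheta.$$

Also $A_pO_1\le16$, since $A_p+O_1\le8$. Keep only the pairs from adjacent blocks in the sum in (5), and apply the inequality of arithmetic and geometric means. The sum is then at least

$$\sum_{k=1}^{p-1}A_kO_{k+1}\ge(p-1)\Big(\frac{\prod_{k=1}^pA_kO_k}{A_pO_1}\Big)^{1/(p-1)}\ge\frac{p-1}\vartheta\,(16\vartheta)^{-1/(p-1)}\ge\frac{\ln\vartheta}{4e^4\vartheta}.$$

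It follows that

$$\frac1\Lambda\ge e^{-2mW}\,\mathbb P(\ell\le2m)\ge\frac{\ln\vartheta}{16e^8\vartheta}.\qquad∎$$

### A.2 Proof of Lemma 4

We use the following form of Label Cover hardness [Arora et al. 1998; Raz 1998; see Feige 1998 for regularity]. For every $\delta>0$ there are integers $R,R'$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $I\cup V$ with a map $\phi_{iv}:[R]\to[R']$ on each edge. Labelings $a:I\to[R]$ and $b:V\to[R']$ satisfy the edge $iv$ if $\phi_{iv}(a(i))=b(v)$. One must decide whether some labelings satisfy all edges, or all labelings satisfy at most a $\delta$ fraction of them.

Take $q=\lceil1/\epsilon\rceil$, $\delta=\epsilon^3/(8q)$ and $J=V\times\mathbb Z_q^{R'}$. To sample $(v,\xi)$ from $\nu_{ia}$, choose a uniform neighbor $v$ of $i$. Then choose $\xi$ uniformly subject to $\xi_{\phi_{iv}(a)}=0$. This construction has polynomial size.

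**Completeness.** Suppose that $a$ and $b$ satisfy all edges. The set $S=\{(v,\xi):\xi_{b(v)}=0\}$ has size $|J|/q\le\epsilon|J|$ and supports every $\nu_{i,a(i)}$.

**Soundness.** Fix $y\in[0,1]^J$ and any labeling $a$. For uniform $\xi$, put

$$d_{vk}=\mathbb E\big[y(v,\xi)\mid\xi_k=0\big]-\mathbb E\big[y(v,\xi)\big]=\mathbb E\big[y(v,\xi)\,(q\mathbf 1_{\xi_k=0}-1)\big].$$

The functions $q\mathbf 1_{\xi_k=0}-1$, for $k\in[R']$, are orthogonal and have squared norm $q-1$. Bessel's inequality gives $\sum_kd_{vk}^2\le q$. So the list $\{k:d_{vk}>\epsilon/2\}$ of a vertex $v$ has at most $4q/\epsilon^2$ entries.

Let $f$ be the fraction of edges $iv$ for which $\phi_{iv}(a(i))$ is on the list of $v$. Choose each $b(v)$ uniformly from its list, or arbitrarily if the list is empty. In expectation this satisfies at least an $f\epsilon^2/(4q)$ fraction of the edges. Hence $f\le4q\delta/\epsilon^2=\epsilon/2$.

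By biregularity, $\frac1{|I|}\sum_i\nu_{i,a(i)}(y)-\bar y$ is the average of $d_{v,\phi_{iv}(a(i))}$ over all edges. Since every $d_{vk}\le1$, this average is at most $f+\epsilon/2\le\epsilon$. Choosing each $a(i)$ to maximize $\nu_{ia}(y)$ gives the No condition. ∎
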